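# RECOVERY GUARANTEES FOR ORTHOGONAL MATCHING PURSUIT DO NOT TRANSFER TO JOINT SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If orthogonal matching pursuit (OMP) recovers every $K$-sparse vector from a given matrix without a wrong selection, then simultaneous OMP (SOMP) recovers every joint $K$-sparse signal from that matrix. In this paper, we show that one extra iteration destroys this transfer. For every $K\ge6$, there is a matrix on which OMP always succeeds within $K+1$ iterations, while SOMP with two measurement vectors can miss $K-1$ rows however long it runs. SOMP can even fail on a signal with four nonzero rows when weak OMP with parameter $\gamma$ recovers all $K$-sparse vectors in $\mathcal O(K/\gamma)$ iterations, for arbitrary $K$ and $\gamma$. Conversely, a $T$-iteration guarantee for weak OMP always transfers when $\gamma<1/T$, and this threshold is optimal up to an absolute constant. These results hold for every selection norm.

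*Index Terms*— Multiple measurement vectors (MMV), joint sparsity, weak greedy algorithm, plank theorem.

## 1. INTRODUCTION

In the multiple measurement vectors (MMV) problem, a matrix $\mathbf X\in\mathbb R^{n\times r}$ with at most $K$ nonzero rows is to be recovered from

$$\mathbf Y=\mathbf\Phi\mathbf X,\tag{1}$$

where the columns $\phi_i$ of $\mathbf\Phi\in\mathbb R^{m\times n}$, called atoms, have unit $\ell_2$-norm. A standard method is SOMP [1, 2], given in Algorithm 1. Both the $\ell_1$- and the $\ell_2$-norm are common in its selection step, and we allow any norm on $\mathbb R^r$. For $r=1$ the algorithm is OMP. Its weak version, which we call $\gamma$-OMP for $0<\gamma\le1$, may select any index with $|c_i|\ge\gamma\mu$.

> **Algorithm 1: SOMP with selection norm $\|\cdot\|$**
>
> **Input:** $\mathbf\Phi$, $\mathbf Y$. **Initialize:** $I=\emptyset$, $\mathbf R=\mathbf Y$.
>
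> **while** $\mathbf R\ne\mathbf 0$ **do**
> - Compute the correlations $c_i=\mathbf R^\top\phi_i$ and $\mu=\max_i\|c_i\|$;
> - Add to $I$ an index with $\|c_i\|=\mu$;
> - Let $\hat{\mathbf X}$ be the least-squares fit to $\mathbf Y$ on $I$, and set $\mathbf R=\mathbf Y-\mathbf\Phi\hat{\mathbf X}$;
>
> **end**
>
> **Output:** $\hat{\mathbf X}$

Several known results say that, for a fixed matrix, uniform recovery from one measurement vector implies uniform recovery from many. Tropp [3] showed that OMP avoids indices outside a set $S$, for all signals supported in $S$, exactly when

$$\max_{i\notin S}\|\mathbf\Phi_S^\dagger\phi_i\|_1<1.\tag{2}$$

The same condition governs SOMP [1, 2, 4]. For $\ell_1$-minimization, Foucart and Gribonval [5] proved that uniform recovery of real and of complex vectors are equivalent. Lai and Liu [6] extended this to the MMV model with Euclidean row norms. Van den Berg and Friedlander [7] gave individual signals that columnwise $\ell_1$-minimization recovers and mixed-norm minimization does not, but those signals have more than $m$ nonzero rows.

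Condition (2) is restrictive, and much better guarantees hold once wrong selections are tolerated. Under the restricted isometry property (RIP), $\mathcal O(K)$ iterations suffice for OMP [8] and for weak OMP [9]. Wang and Shim [10] reduced the count for OMP to $\lceil2.8K\rceil$. Zhang and Wang [11] obtained the same count for SOMP by carrying out the RIP argument again for matrix-valued residuals.

In this paper, we ask whether such a second argument is necessary. *If OMP recovers all $K$-sparse vectors from $\mathbf\Phi$ within $T$ iterations, must SOMP recover all joint $K$-sparse signals from $\mathbf\Phi$?* To our knowledge, this has been studied only when no wrong selection is allowed. We give three answers.

1. The transfer fails already for $T=K+1$ and $r=2$, even if SOMP may run indefinitely (Theorem 1).
2. It still fails if the hypothesis is strengthened to an arbitrarily larger sparsity level and to an arbitrary fixed weakness parameter, with $T=\mathcal O(K/\gamma)$ (Theorem 2).
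3. It holds for all $r$ and all norms if the hypothesis concerns $\gamma$-OMP with $\gamma T<1$ (Theorem 3). This condition is optimal up to an absolute constant.

Our counterexamples do not satisfy the RIP assumption of [11]. They show that a conclusion such as that of [11] does not follow from the conclusion of [10].

We use the following notation. The row support of $\mathbf X$ is $S$, and an index is *wrong* if it is not in $S$. The symbols $I,\mathbf R,c_i,\mu$ refer to the current state of the algorithm, so $c_i=0$ for $i\in I$. Rows are regarded as vectors in $\mathbb R^r$, and $\mathcal O(\cdot)$ for such vectors refers to the selection norm. A *simplex family* consists of $N$ vectors of equal length, with equal pairwise inner products and zero sum.

## 2. CORRELATION ANALYSIS OF SOMP

In this section, we prepare two tools. The first turns a run of SOMP into a run of weak OMP on one combination of the measurement vectors. Combining the vectors is an idea of Mishali and Eldar [12], and simultaneous algorithms were related to weak ones in [13]. We choose the combination by the following plank theorems.

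- (Ball [14]) If $g_1,\dots,g_T$ are nonzero vectors in a real normed space and $\gamma<1/T$, some functional $u$ of norm one satisfies $|\langle g_t,u\rangle|>\gamma\|g_t\|$ for all $t$.
- (Jiang and Polyanskii [15]; see also [16]) In a Euclidean space, the same holds for $\gamma<\sin\frac{\pi}{2T}$.

**Proposition 1.** *Suppose that $\gamma<1/T$, or that the selection norm is Euclidean and $\gamma<\sin\frac\pi{2T}$. Consider the first $T'\le T$ selections of a SOMP run on $\mathbf X$. There is $u\in\mathbb R^r$ such that $\mathbf Xu$ has support $S$ and these selections also begin a $\gamma$-OMP run on $\mathbf Xu$.*

*Proof:* Let $g_t$ be the correlation of the atom selected in iteration $t$, and take $u$ from the appropriate plank theorem. The inequalities are strict, so after a small perturbation within the dual unit sphere, $u$ annihilates no nonzero row of $\mathbf X$. For the same selected set, the correlations for $\mathbf Xu$ are $\langle c_i,u\rangle$. In iteration $t$, all of them are at most $\|g_t\|$ in modulus, while the selected one exceeds $\gamma\|g_t\|$. □

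Next, we show that unit-norm atoms can imitate an arbitrary triangular system. Let $\mathbf M\in\mathbb R^{d\times d}$ be lower triangular with unit diagonal, let $\omega_1,\omega_2\in\mathbb R^d$, and let $N\ge2K$. For small $\varepsilon>0$ and orthonormal vectors $e_1,e_1',\dots,e_d,e_d'$, put

$$\lambda_j=\varepsilon^{d+1-j},\qquad v_j=\sum_kM_{jk}\lambda_ke_k,\qquad w_\nu=\sum_k\omega_{\nu k}\lambda_ke_k .$$

The atoms are

$$\phi_j^\pm=v_j\pm\rho_je_j'\quad(j\le d),\qquad w_\nu+\chi_{\nu t}\quad(\nu=1,2;\ t\le N).\tag{3}$$

Here $\{\chi_{1t}\}$ and $\{\chi_{2t}\}$ are simplex families in two further orthogonal subspaces. Their lengths and the numbers $\rho_j>0$ are chosen so that all atoms have unit norm. We call $\phi_j^\pm$ the *twins* of node $j$, and we call the other atoms *decoys*. Let $\mathbf X_j^\pm$ be the rows of $\mathbf X$ at the twins, and define $z_j=\lambda_j\mathbf R^\top e_j$.

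**Proposition 2.** *For the atoms (3), the following hold.*

*(i) The mean correlation of the twins of node $j$ is $(\mathbf Mz)_j$, and that of the $\nu$-th decoy family is $\sum_k\omega_{\nu k}z_k$.*

*(ii) If the twins of a node are both unselected and have equal rows in $\mathbf X$, their correlations are equal. All decoys of one family that lie outside $S\cup I$ have equal correlations.*

*(iii) If $S\cup I$ contains at most $K$ decoys and $\phi_j^\pm$ is unselected, then*

$$z_j=2\lambda_j^2\mathbf X_j^\pm+\mathcal O(\varepsilon^2\mu),\tag{4}$$

*where the constant depends only on $\mathbf M$, $\omega_1$, $\omega_2$ and $K$.*

*Proof:* The means of the atoms in (i) are $v_j$ and $w_\nu$, which gives (i). Write $\mathbf R=\mathbf\Phi\mathbf U$ with $\mathbf U=\mathbf X-\hat{\mathbf X}$. The twin correlations differ by

$$c_j^+-c_j^-=2\rho_j^2(\mathbf U_j^+-\mathbf U_j^-).\tag{5}$$

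This identity and the symmetry of a simplex family give (ii).

By (i), we have $z_j=\mathcal O(\mu)$ and $\|\mathbf R^\top\chi_{\nu t}\|\le2\mu$. The Gram matrix of at most $K$ vectors $\chi_{\nu t}$ has diagonal entries $1-\mathcal O(\varepsilon^2)$ and absolute off-diagonal row sums at most $1/2$. Hence the decoy rows of $\mathbf U$ are $\mathcal O(\mu)$. With $s_j=\mathbf U_j^++\mathbf U_j^-$, it follows that

$$\lambda_k^{-2}z_k=(\mathbf M^\top s)_k+\mathcal O(\mu).$$

Inverting $\mathbf M^\top$ gives

$$\lambda_j^2s_j=z_j+\sum_{k>j}(\mathbf M^{-1})_{kj}\frac{\lambda_j^2}{\lambda_k^2}z_k+\mathcal O(\lambda_j^2\mu)=z_j+\mathcal O(\varepsilon^2\mu).$$

If $\phi_j^\pm$ is unselected, then $\mathbf U_j^\pm=\mathbf X_j^\pm$, so (5) yields $s_j=2\mathbf X_j^\pm+\mathcal O(\mu)$. This proves (4). □

## 3. TRANSFER FROM OMP TO SOMP

### 3.1. Preliminaries

The columns of $\mathbf R$ lie in the range of $\mathbf\Phi$, so $\mu>0$ until the algorithm stops. Each new atom therefore has nonzero correlation, and the selected atoms are linearly independent. In particular, $\hat{\mathbf X}=\mathbf X$ if and only if $S\subseteq I$.

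**Definition 1.** *An algorithm recovers a signal within $T$ iterations if every run, over all permitted choices, reaches $S\subseteq I$ after at most $T$ selections.*

Both counterexamples end with the following observation, which holds because $\mu>0$.

(∗) *If the mean correlation of some family of atoms equals $\beta c_i$ with $\beta>1$, then $\|c_i\|<\mu$, and SOMP does not select $i$.*

### 3.2. One extra iteration

**Theorem 1.** *For every $K\ge6$, there exist $\gamma<1$ and a matrix $\mathbf\Phi$ with unit-norm columns and coherence below $\frac1{K-1}$ such that:*

*(a) $\gamma$-OMP, and hence OMP, recovers every $K$-sparse vector with at most one wrong selection, and thus within $K+1$ iterations.*

*(b) For every $r\ge2$ and every selection norm, there is a joint $K$-sparse signal with $K-1$ support indices that SOMP never selects.*

For comparison, coherence below $\frac1{2K-1}$ implies (2) for all supports of size $K$ [3].

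The construction uses two atoms whose correlations are $\sigma u\pm\varepsilon v$, with $\sigma$ slightly below one. For scalars $|v|\le|u|$, at most one of the two can beat $u$. For perpendicular vectors, both can. The same effect underlies the CHSH inequality [17]. We arrange that selecting both atoms leads to (∗).

*Proof:* Let $L=K-1$, let $a_1,\dots,a_L$ be orthonormal atoms, and put $\bar a=\frac1L\sum_la_l$. Take $\varepsilon>0$ small in terms of $L$, and set $\gamma=1-\varepsilon^6$ and $N=\lceil\varepsilon^{-6}\rceil$. Implied constants depend only on $L$.

The remaining atoms are

$$\phi_i=\sigma_i\bar a+\psi_i,\qquad 0\le i\le N+3,$$

where $\psi_i$ is orthogonal to all $a_l$ and $\|\psi_i\|_2^2=1-\sigma_i^2/L$. With $t$ ranging over $4,\dots,N+3$, we prescribe

$$\sigma_0=0,\quad\sigma_1=\sigma_2=\sigma:=1-\varepsilon^3,\quad\sigma_3=1-5\varepsilon^4,\quad\sigma_t=1-9\varepsilon^5,$$

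$$\langle\psi_0,\psi_1\rangle=\varepsilon,\qquad\langle\psi_0,\psi_2\rangle=-\varepsilon,\qquad\langle\psi_1,\psi_2\rangle=0,$$

$$\psi_3=-\varepsilon^4(4\psi_1+2\psi_2)+\chi_3,\qquad\psi_t=-\varepsilon^5(2\psi_1+4\psi_2+4\psi_3)+\chi_t.$$

Here $\chi_3$ points in a new orthogonal direction, and $\{\chi_t\}$ is a simplex family orthogonal to all preceding vectors.

For distinct $i,j\ge1$, the product $\langle\psi_i,\psi_j\rangle$ lies between $-\mathcal O(\varepsilon^4)$ and $\mathcal O(\varepsilon^6)$, while $\sigma_i\sigma_j\le1-9\varepsilon^5$. Also $\langle\phi_i,a_l\rangle=\sigma_i/L$, and $\phi_0$ has inner product $\mathcal O(\varepsilon)$ with every other atom. So the coherence is below $1/L$.

Put $h=\mathbf R^\top\bar a$, so that $\|h\|\le\mu$. Suppose that the residual lies in the span of the $a_l$ and of $\{\phi_k\}_{k\in J}$, where $|J|\le3$. For $i\notin J$, write the projection of $\psi_i$ onto the span of $\{\psi_k\}_{k\in J}$ as $-\sum_{k\in J}\theta_{ik}\psi_k$. Since $\mathbf R^\top\psi_k=c_k-\sigma_kh$, we have

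$$c_i=\sigma_ih+\sum_{k\in J}\theta_{ik}(\sigma_kh-c_k).\tag{6}$$

The Gram matrix of $\{\psi_k\}_{k\in J}$ is diagonal up to $\mathcal O(\varepsilon)$. Hence all $\theta_{ik}$ are $\mathcal O(\varepsilon)$, and for $k\in J$ we have more precisely:

- $\theta_{1k},\theta_{2k}=\mathcal O(\varepsilon^4)$ if $0\notin J$;
- up to $\mathcal O(\varepsilon^5)$, $\theta_{3k}$ equals $4\varepsilon^4,2\varepsilon^4$ for $k=1,2$, and zero otherwise;
- up to $\mathcal O(\varepsilon^6)$, $\theta_{tk}$ equals $2\varepsilon^5,4\varepsilon^5,4\varepsilon^5$ for $k=1,2,3$, and zero otherwise.

**Part (a).** Any $K+1$ atoms are linearly independent for small $\varepsilon$. It therefore suffices to exclude a second wrong selection.

**Case 1: $S$ omits some $a_l$.** In the limit $\varepsilon\to0$, the atom $\phi_0$ is orthogonal to all others, and $\langle\phi_i,\phi_j\rangle=\langle\phi_i,a_l\rangle=1/L$ for distinct $i,j\ge1$. Let $S$ contain $\ell<L$ of the $a_l$ and $p$ of the $\phi_i$ with $i\ge1$. Put $D=L(L-1)+(L-\ell)p$. In the limit, the normal equations give the following coefficients for the projection of an outside atom onto the span of $\mathbf\Phi_S$.

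| Outside atom | On each $a_l$ in $S$ | On each $\phi_i$ in $S$, $i\ge1$ | $\ell_1$-norm |
|---|---|---|---|
| $\phi_j$, $j\ge1$ | $(L-1)/D$ | $(L-\ell)/D$ | $\big(\ell(L-1)+(L-\ell)p\big)/D$ |
| $a_j$ | $-p/D$ | $L/D$ | $p(L+\ell)/D$ |

The first norm is below one because $\ell<L$. The second is below one because

$$2p\ell\le(L+1)^2/2<L(L-1)\qquad\text{for }L\ge5.$$

The actual Gram entries are within $\mathcal O(\varepsilon)$ of their limits. So the left side of (2) is below $\gamma$ for small $\varepsilon$, and no wrong selection occurs.

**Case 2: $S$ contains all $a_l$.** If $S$ contains nothing else, then $|c_i|=\sigma_i|h|<\gamma\mu$ for every $\phi_i$, and no wrong selection occurs.

Otherwise, $S$ contains one more atom $\phi_j$. Consider a state with at most one wrong selection, and let $J$ consist of $j$ and the wrong index, if there is one. Set $\kappa_j=2$, set $\kappa_k=1$ if $k$ is the wrong index, and set all other $\kappa_k$ to zero. Then $|\sigma_kh-c_k|\le\kappa_k\mu$ for $k\in J$. By (6), the next wrong selection

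- cannot be $\phi_0$;
- can be $\phi_1$ or $\phi_2$ only if $j=0$;
- can be $\phi_3$ only if $4\kappa_1+2\kappa_2\ge5$;
- can be some $\phi_t$ only if $2\kappa_1+4\kappa_2+4\kappa_3\ge9$.

If $j\ge2$, there is thus no wrong selection. If $j=1$, the first can only be $\phi_3$. The last sum is then $8$, so there is no second one. If $j=0$, it remains to show that $\phi_1$ and $\phi_2$ cannot be the first two wrong selections. By symmetry, suppose that $\phi_1$ comes first.

Once some $a_l$ is selected, $|h|\le(1-1/L)\mu$, and (6) excludes any further wrong selection. If $I=\{0\}$, then $c_1=\sigma h$, and $\phi_1$ is excluded. Hence $\phi_1$ is selected in the first iteration, and $\phi_2$ could follow only from $I=\{1\}$ or $I=\{0,1\}$.

Let $x_0$ be the signal coefficient of $\phi_0$, and let $h_0,\mu_0$ be the initial values of $h,\mu$. After a sign change, $h_0\ge0$. Initially $c_0=x_0$ and $c_1=\sigma h_0+\varepsilon x_0$. The selection of $\phi_1$ therefore forces $0<x_0\le\mu_0$ and $h_0\ge(1-\mathcal O(\varepsilon))\mu_0$.

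For $I=\{1\}$, we have $h\ge h_0-\mu_0/L\ge\mu_0/2$. Since $\psi_2\perp\phi_1$,

$$c_2=\sigma h-\varepsilon x_0\in[0,\sigma h].$$

For $I=\{0,1\}$, equation (6) gives

$$c_2=\sigma(1+\theta_{21})h,\qquad\theta_{21}=-\frac{\varepsilon^2}{\|\psi_1\|_2^2-\varepsilon^2}\in(-1,0).$$

In both states $|c_2|\le\sigma\mu<\gamma\mu$. This proves (a).

**Part (b).** Fix a plane in $\mathbb R^r$. By John's theorem, it carries a Euclidean norm $|\cdot|$ with $|\cdot|\le\|\cdot\|\le\sqrt2|\cdot|$ and a vector $u$ with $|u|=\|u\|=1$. Choose $v$ perpendicular to $u$ with $|v|=1/4$. Then $\|v\|\le\sqrt2/4$ and

$$\|\alpha u+sv\|\ge\sqrt{\alpha^2+s^2/16}\qquad(\alpha,s\in\mathbb R).\tag{7}$$

Let $\mathbf X$ have row $u$ at every $a_l$ and row $v$ at $\phi_0$. The differences $a_l-a_{l'}$ are orthogonal to the columns of $\mathbf Y$ and to all $\phi_i$. So every $a_l$ has correlation $h$ as long as none is selected.

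*Iteration 1.* We have $h=u$, $c_0=v$, and $c_3,c_t=u+\mathcal O(\varepsilon^4)$. By (7), $c_1=\sigma u+\varepsilon v$ and $c_2=\sigma u-\varepsilon v$ have norm at least $1+\varepsilon^2/64$. Thus $\phi_1$ or $\phi_2$ is selected. Suppose it is $\phi_1$; otherwise exchange the two atoms and replace $v$ by $-v$ in the next paragraph.

*Iteration 2.* Now $h=\alpha(u-sv)$, where $\alpha=1-\sigma^2/L\ge4/5$ and $s=\sigma\varepsilon/(L\alpha)$. Moreover,

$$c_2=\sigma h-\varepsilon v=\sigma\alpha\big(u-(s+s')v\big),\qquad s'=\varepsilon/(\sigma\alpha)\ge\varepsilon.$$

The function $F(s)=\|u-sv\|$ is convex, so by (7),

$$F(s+s')-F(s)\ge F(s')-F(0)\ge\sqrt{1+\varepsilon^2/16}-1.$$

Hence $\|c_2\|\ge\|h\|+\varepsilon^2/64$. Since $c_3,c_t=h+\mathcal O(\varepsilon^4)$ and $c_0=v+\mathcal O(\varepsilon)$, SOMP selects $\phi_2$.

*Iteration 3.* Now $h=\frac{L-1}{L+1}u+\mathcal O(\varepsilon)$ and $c_0=v+\mathcal O(\varepsilon)$. Equation (6) with $J=\{0,1,2\}$ gives

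$$c_3=(1+\varepsilon^4)h+\mathcal O(\varepsilon^5),\qquad c_t=h+\mathcal O(\varepsilon^5).$$

So SOMP selects $\phi_3$.

*Later iterations.* By construction,

$$\frac1N\sum_t\phi_t=\beta\bar a-\varepsilon^5(2\phi_1+4\phi_2+4\phi_3),\qquad\beta=1+\varepsilon^5-\mathcal O(\varepsilon^8)>1.$$

From now on, the mean correlation of the $\phi_t$ is $\beta h$. By (∗), no $a_l$ is ever selected. □

**Remark 1.** For a real matrix, SOMP with $r=2$ and the Euclidean norm is OMP on complex vectors. Thus OMP can recover all real $K$-sparse vectors in $K+1$ iterations and never recover some complex one. The equivalence proved in [5] for $\ell_1$-minimization has no analogue here.

### 3.3. Larger sparsity and arbitrary weakness

In Theorem 1, $\gamma$ is close to one and both algorithms face the same sparsity level. The next result removes both restrictions.

**Theorem 2.** *For every $K\ge4$ and $0<\gamma\le1$, there is a matrix $\mathbf\Phi$ with unit-norm columns such that:*

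*(a) For all $k\le K$, $\gamma$-OMP recovers every $k$-sparse vector within $270k/\gamma$ iterations.*

*(b) For every $r\ge2$ and every selection norm, there is a joint $4$-sparse signal on which SOMP reaches zero residual without selecting any correct index.*

We build a long chain of wrong atoms along which the leading correlation slowly rotates. A vector can rotate without becoming small, whereas a scalar must pass near zero to change its sign.

*Proof:* Put $q=\lceil10/\gamma\rceil$, $B=4Kq(q+4)$ and $N=Kq$. The nodes are two *sources* $1,2$, followed in lexicographic order by the *chain nodes* $(b,i)$ with $1\le b\le B$ and $1\le i\le q$. The nodes with a given $b$ form a block.

For $z$ indexed by the nodes, define

$$f_b=4z_1,\ 4z_2,\ -4z_1,\ -4z_2\qquad\text{for } b\equiv1,2,3,0\pmod4,\text{ respectively.}$$

Set $z_{1,0}=f_0$ and $z_{b,0}=z_{b-1,q}$ for $b>1$, and let $\Delta_b=(f_b-z_{b,0})/q$. We use the atoms (3), with $\mathbf M$ and $\omega_\nu$ given by

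$$(\mathbf Mz)_\nu=z_\nu,\qquad(\mathbf Mz)_{b,i}=z_{b,i}-z_{b,i-1}-\Delta_b,\qquad\sum_j\omega_{\nu j}z_j=\frac4{3B}\sum_{b\equiv\nu\ (\mathrm{mod}\ 4)}z_{b,q}$$

for $\nu=1,2$. Take $\varepsilon$ small in terms of $K$ and $\gamma$. The symbols $\approx$ and $\lesssim$ will mean $=$ and $\le$ up to an additive error $\mathcal O(\varepsilon^2\mu)$.

A node is *touched* once one of its twins is selected, and *closed* once both are. By Proposition 2(i), $\|(\mathbf Mz)_j\|\le\mu$ for every node, and $(\mathbf Mz)_j=0$ for closed nodes. In particular, $\|f_b\|\le4\mu$. Summing over a block gives

$$z_{b,q}=f_b+\sum_i(\mathbf Mz)_{b,i}.\tag{8}$$

If block $b-1$ is entirely closed (or $b=1$), and $(b,1),\dots,(b,i)$ are closed, it follows that

$$z_{b,i}=g_{b,i}(z_1,z_2):=\Big(1-\frac iq\Big)f_{b-1}+\frac iqf_b.\tag{9}$$

**Part (a).** Fix a run on a $k$-sparse vector, with $1\le k\le K$. Stop it just before the first wrong decoy, if there is one, so that (4) applies throughout.

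Call a block *marked* if it is the first block or has a twin in the support, and *free* otherwise. By Proposition 2, a node $j$ in a free block has $z_j\approx0$ until it is closed. It can become touched only when $|(\mathbf Mz)_j|\ge\gamma\mu$.

*Step 1: if block $b$ is free, then $|z_{b,q}|\lesssim5\mu$.* If the whole block is closed, this follows from (8). Otherwise, let $i$ and $i'$ be its first and last positions that are not closed. Then

$$(\mathbf Mz)_{b,i}\approx-z_{b,0}-i\Delta_b=(q-i)\Delta_b-f_b,$$

so $(q-i)|\Delta_b|\lesssim5\mu$. The claim follows from $z_{b,q}\approx(q-i')\Delta_b$ and $i'\ge i$.

*Step 2: if blocks $b-1$ and $b$ are free, a node of block $b$ can become touched only after its predecessor is closed.* Otherwise $z_{b,i}\approx z_{b,i-1}\approx0$ at that moment, and Step 1 gives

$$|(\mathbf Mz)_{b,i}|\approx|\Delta_b|\lesssim9\mu/q\le0.9\gamma\mu,$$

which is too small for a selection.

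*Step 3: if blocks $b,\dots,b+5$ are free, no node of block $b+5$ is ever touched.* Suppose that one is. By Step 2, all nodes of blocks $b+1,\dots,b+4$ were touched, each after the earlier ones had been closed. By (9), each node $j$ of blocks $b+2,b+3,b+4$ satisfied

$$(\mathbf Mz)_j\approx-g_j(z_1,z_2)\tag{10}$$

at the moment it became touched.

For each source $\nu$, some twin stays unselected as long as $\nu$ is not closed. By (4), there is thus a number $\xi_\nu$, fixed during the run, with $z_\nu\approx\xi_\nu$ until $\nu$ is closed. Afterwards $z_\nu=0$.

Across blocks $b+2$ and $b+3$, the value $g_j(\xi)$ moves from $f_{b+1}(\xi)$ to $-f_{b+1}(\xi)$ in steps of size at most $8\|\xi\|_\infty/q$. So some node $j$ of these blocks has $|g_j(\xi)|\le8\|\xi\|_\infty/q$. If neither source was closed when $j$ became touched, then $\|\xi\|_\infty\lesssim\mu$. In that case (10) gives $|(\mathbf Mz)_j|\lesssim0.8\gamma\mu$, which is impossible.

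Hence one source was closed by that time. From then on, $f_{b'}=0$ for one $b'\in\{b+3,b+4\}$. Since $g_{b',q}=f_{b'}$, equation (10) shows that $(b',q)$ could not become touched. This contradiction proves Step 3.

*Step 4: counting.* There are at most $k+1$ marked blocks. By Step 3, at most $6(k+1)\le12k$ blocks are marked or contain a touched node. For these blocks, $|z_{b,q}|\le(q+4)\mu$ by (8). For all others, $z_{b,q}\approx0$. The mean correlation $\bar c$ of either decoy family therefore satisfies

$$|\bar c|\lesssim\frac4{3B}\cdot12K(q+4)\mu=\frac{4\mu}q.$$

The wrong decoys of that family share one correlation $c$, and $(N-K)|c|\le N|\bar c|+K\mu$. Thus

$$|c|\lesssim\frac{5\mu}{q-1}\le\frac59\gamma\mu,$$

so no wrong decoy is ever selected.

The twins and any $K$ decoys are linearly independent, so the run ends with $S\subseteq I$. Since $q\le11/\gamma$, its length is at most $24kq+4+k\le270k/\gamma$.

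**Part (b).** By Auerbach's lemma, there are unit vectors $u_1,u_2\in\mathbb R^r$ with $\|\alpha_1u_1+\alpha_2u_2\|\ge\max\{|\alpha_1|,|\alpha_2|\}$ for all scalars $\alpha_1,\alpha_2$. Hence $2\le\|g_j(u_1,u_2)\|\le4$ for every chain node $j$. Let $\mathbf X$ have row $u_\nu/(2\lambda_\nu^2)$ at both twins of source $\nu$, for $\nu=1,2$.

We show by induction that SOMP first closes the chain nodes in order. Suppose that $I$ consists of the twins of all chain nodes before $j$, and possibly one twin of $j$. By (4), $z_\nu\approx u_\nu$, and $z_{j'}\approx0$ for $j'\ge j$. By (9), $z_{j'}\approx g_{j'}(u_1,u_2)$ for chain nodes $j'<j$. By Proposition 2(i) and (ii), the correlation norms are as follows, up to $\mathcal O(\varepsilon^2\mu)$:

- $1$ for the twins of the sources;
- at most $8/q<1$ for the twins of nodes after $j$;
- at most $4/3$ for the decoys;
- between $2$ and $8$ for each unselected twin of $j$.

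In the last item, the correlation is $(\mathbf Mz)_j$ if $j$ is untouched and $2(\mathbf Mz)_j$ otherwise. It follows that $\mu\le9$ and that a twin of $j$ is selected next. This completes the induction.

Once the whole chain is closed, (8) gives $z_{b,q}=f_b$ exactly, in all later iterations. The mean correlation of the $\nu$-th decoy family is then $\frac43z_\nu$. Both twins of source $\nu$ have correlation $z_\nu$ as long as neither is selected. By (∗), neither is ever selected. □

**Remark 2.** Both counterexamples are stable under perturbation.

First, SOMP also fails on every $\mathbf X'$ that has support $S$ and is close enough to the signal $\mathbf X$ above. Indeed, there are finitely many states, so every run on $\mathbf X'$ begins with a complete run on $\mathbf X$. The atoms of that run span the columns of $\mathbf\Phi\mathbf X$ without covering $S$. Together with the atoms of $S$ they are linearly dependent, so $S$ can never be covered.

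Second, for $\gamma<1$, OMP is robust on these matrices. Let $T$ be the iteration bound in (a). Noise $\mathbf w$ changes each correlation by at most $\|\mathbf w\|_2$. Noisy OMP is therefore a $\gamma$-OMP run on the clean signal until the clean value of $\mu$ falls to $2\|\mathbf w\|_2/(1-\gamma)$ or below. This happens within $T$ iterations. Since $\|\mathbf\Phi^\top\cdot\|_\infty$ is a norm on the range of $\mathbf\Phi$, the residual is then at most $C\|\mathbf w\|_2$, where $C$ depends on $\mathbf\Phi$ and $\gamma$.

### 3.4. A sufficient condition for transfer

**Theorem 3.** *Suppose that $\gamma$-OMP recovers every $K$-sparse vector from $\mathbf\Phi$ within $T$ iterations, where $\gamma<1/T$. Then, for every $r$ and every selection norm, SOMP recovers every joint $K$-sparse signal within $T$ iterations. For the Euclidean norm, $\gamma<\sin\frac\pi{2T}$ suffices.*

*Proof:* Take the first $T$ selections of a SOMP run, or all of them if it stops earlier. By Proposition 1, they begin a $\gamma$-OMP run on a vector $\mathbf Xu$ with support $S$. That run has either made $T$ selections or reached zero residual. In both cases the hypothesis gives $S\subseteq I$. □

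**Remark 3.** For $T\ge1080$, Theorem 2 with $K=4$ and $\gamma=1080/T$ shows that the condition $\gamma<1/T$ cannot be relaxed to $\gamma\le1080/T$. This holds for every norm and every $r\ge2$. The threshold of Theorem 3 is thus optimal up to an absolute constant.

**Remark 4.** The proof of Theorem 2(a) applies the selection test only to wrong indices. It therefore also covers *aided* runs, which may add correct indices without any test. For such guarantees, the order $K/\gamma$ in Theorem 2 is optimal in both parameters. Specifically, if aided $\gamma$-OMP recovers all $2K$-sparse vectors within $T\le K/\gamma$ iterations, then Euclidean SOMP with $r=2$ recovers all joint $K$-sparse signals within $T$ iterations.

To see this, take $g_t$ as in Proposition 1 and draw $u$ uniformly from the unit circle. Each inequality $|\langle g_t,u\rangle|>\gamma\|g_t\|_2$ fails with probability $\frac2\pi\arcsin\gamma\le\gamma$. So for some $u$, at most $\gamma T\le K$ of them fail and $\mathbf Xu$ has support $S$. Add tiny nonzero coefficients at the wrong indices among the failing selections. The strict inequalities persist, and the SOMP selections form an aided run on a $2K$-sparse vector whose support contains $S$. We conclude as in Theorem 3.

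## 4. CONCLUSION

In this paper, we have studied whether uniform recovery by OMP implies uniform recovery by SOMP from the same matrix. The implication is classical when OMP makes no wrong selection, and we have shown that it fails as soon as one is allowed. No fixed margin in sparsity or in the selection rule restores it. A weakness parameter below $1/T$ does, and this order cannot be improved as a function of $T$ alone. For ordinary, unaided $\gamma$-OMP, the smallest iteration bound compatible with permanent failure of SOMP lies between $\max\{K,1/\gamma\}$ and $270K/\gamma$ for $K\ge4$. Its order when $K$ and $1/\gamma$ grow together remains open.
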